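\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the bounded perturbation resilience of extragradient-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Dong, Gibali, Jiang and Tang proved that the extragradient and subgradient extragradient methods with line search, applied to a monotone variational inequality in a Hilbert space, remain weakly convergent under summable perturbations. We give a short, self-contained proof. Adding the inequalities that define the two projections gives one scalar recursion, which covers both methods and both outer and inner perturbations. No maximal monotone operators are used, and the errors in the first projection need only be square summable. The $O(1/t)$ rate follows from the same estimate.

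\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $F:\mathcal H\to\mathcal H$. The variational inequality (VI) problem asks for a point $x^*\in C$ with
\begin{equation}\label{vi}
\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in C.
\end{equation}
The \emph{extragradient method} of Korpelevich \cite{Kor} and Antipin \cite{Ant} approaches such a point by the iteration
\begin{equation}\label{eg}
y^k=P_C(x^k-\gamma_kF(x^k)),\qquad x^{k+1}=P_C(x^k-\gamma_kF(y^k)).
\end{equation}
In the \emph{subgradient extragradient method} of Censor, Gibali and Reich \cite{CGR}, the second projection is onto a half-space that contains $C$.

Dong, Gibali, Jiang and Tang \cite[Theorems 3.7, 4.3, 5.5 and 5.7]{DGJT} showed that both methods, with an Armijo-type step size, converge weakly in the presence of summable perturbations. Their proof restricts to indices where the errors are small, absorbs the errors into multiplicative factors and applies a lemma on recursions $a_{k+1}\le(1+b_k)a_k+c_k$. It then sums two series of residuals and identifies the cluster points by the maximal monotonicity of $F+N_C$, where $N_C$ is the normal cone. The estimates are redone for perturbations of the starting point of a step.

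The closest other work we know is that of Svaiter \cite{Sva}, who derives the stability of (\ref{eg}) under summable errors from a general theorem on Fej\'er convergent algorithms. That theorem has a short proof. To apply it, one shows that (\ref{eg}) is an approximate resolvent of $F+N_C$ and uses the $\varepsilon$-enlargement of this maximal monotone operator. Each perturbed step is compared with an exact step that passes a relative error test. In \cite{DGJT} the line search tests only the perturbed point, so a further argument would be needed there.

The proof given here uses none of these intermediate results. It works with the perturbed iterates directly and reduces to the inequality
\begin{equation}\label{key}
r_{k+1}^2+(1-\mu)\|x^k-y^k\|^2\le r_k^2+2\|e^k\|\,r_{k+1}.
\end{equation}
Here $\mu<1$, $e^k$ is the error in the second projection, and $r_k$ is the distance from $x^k$ to a solution, enlarged to account for the errors still to come in the first projection. Dropping the second term shows that $r_k$ converges. Passing to the limit in (\ref{key}) then gives $x^k-y^k\to0$. The errors in the first projection enter only through their squares, so the hypothesis of \cite{DGJT} is weakened at no cost.

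The individual devices are known, and our contribution is the way they are combined. Reading (\ref{eg}) as an inexact implicit step is the viewpoint of Nemirovski \cite{Nem}; see also \cite{SS}. Lemma \ref{two} is a perturbed Euclidean form of his basic estimate, which is applied to inexact values of $F$ in \cite{JNT}. Solving a quadratic inequality to control errors appears in \cite{SLB}, and the use of tail sums belongs to quasi-Fej\'er analysis \cite{Com,Sva}. The last two steps of the proof are the arguments of Minty \cite{Min} and Opial \cite{Opi}. Everything we need from these sources is proved below.

Section \ref{s2} contains the projection estimate and Section \ref{s3} the convergence proof and the rate. Bounded perturbation resilience is deduced in Section \ref{s4}, and Section \ref{s5} covers the subgradient extragradient method.

\section{Preliminaries}\label{s2}

We take three facts about $\mathcal H$ for granted. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed. The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies
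\begin{equation}\label{proj}
\langle u-P_D(u),z-P_D(u)\rangle\le0\quad\text{for all }u\in\mathcal H,\ z\in D.
\end{equation}

\begin{lemma}\label{two}
Let $x,g,d,e\in\mathcal H$, $y=P_C(x-g+d)$ and $x^+=P_D(x-g+e)$, where $D$ is either $C$ or
\[
T=\{u\in\mathcal H\mid\langle x-g+d-y,u-y\rangle\le0\}.
\]
Then, for every $z\in C$,
\[
\|x^+-z\|^2+\|x-y\|^2+2\langle g,y-z\rangle\le\|x-z\|^2+\|d\|^2+2\|e\|\|x^+-z\|.
\]
\end{lemma}

\noindent\textit{Proof.} By (\ref{proj}), $C\subseteq T$. Hence $z\in D$ and $x^+\in T$, so that
\[
\langle x-g+e-x^+,z-x^+\rangle\le0,\qquad\langle x-g+d-y,x^+-y\rangle\le0.
\]
Add these, and expand $\langle x-x^+,z-x^+\rangle$ and $\langle x-y,x^+-y\rangle$ using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. The terms $\|x-x^+\|^2$ cancel, leaving
\begin{multline}\label{sum}
\|x^+-z\|^2+\|x-y\|^2+\|x^+-y\|^2+2\langle g,y-z\rangle\\
\le\|x-z\|^2+2\langle d,y-x^+\rangle+2\langle e,x^+-z\rangle.
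\end{multline}
Now use $2\langle d,y-x^+\rangle\le\|d\|^2+\|x^+-y\|^2$ and the Cauchy--Schwarz inequality. $\Box$

\section{Outer perturbations of the extragradient method}\label{s3}

The hypotheses on the problem are those of \cite{DGJT}.

\begin{condition}\label{c1}
The set $SOL(C,F)$ of solutions of (\ref{vi}) is not empty.
\end{condition}

\begin{condition}\label{c2}
$\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$.
\end{condition}

\begin{condition}\label{c3}
For some $L>0$, $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.
\end{condition}

Fix $\sigma>0$ and $\rho,\mu\in(0,1)$. The perturbations $e_1^k,e_2^k\in\mathcal H$ may depend on the iterates, and we require
\begin{equation}\label{err}
\sum_{k=0}^\infty\|e_1^k\|^2<\infty,\qquad\sum_{k=0}^\infty\|e_2^k\|<\infty.
\end{equation}
This holds in particular when both sequences are summable, as is assumed in \cite{DGJT}.

\begin{algorithm}\label{alg}
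\textbf{Extragradient iteration with outer perturbations}

\textbf{Step 0:} Choose $x^0\in C$ and put $k=0$.

\textbf{Step 1:} Let $\gamma_k$ be the first of the numbers $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which the point $y^k=P_C(x^k-\gamma_kF(x^k)+e_1^k)$ satisfies
\begin{equation}\label{test}
\gamma_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|.
\end{equation}

\textbf{Step 2:} Put $x^{k+1}=P_C(x^k-\gamma_kF(y^k)+e_2^k)$, increase $k$ by one and go to Step 1.
\end{algorithm}

We leave out the stopping test $x^k=y^k$ of \cite{DGJT}, which does not certify a solution when $e_1^k\ne0$. Every infinite sequence generated with that test is also generated without it.

\subsection{Convergence analysis}

We first write both projections in terms of the same vector $x^k-\gamma_kF(y^k)$.

\begin{lemma}\label{form}
Under Condition \ref{c3} and (\ref{err}), Algorithm \ref{alg} is well defined, and
\begin{equation}\label{A}
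y^k=P_C(x^k-\gamma_kF(y^k)+d^k),\qquad x^{k+1}=P_C(x^k-\gamma_kF(y^k)+e^k),
\end{equation}
where, for some numbers $\underline\gamma>0$ and $\alpha_k\ge0$,
\begin{equation}\label{B}
\gamma_k\ge\underline\gamma,\quad\|d^k\|\le\mu\|x^k-y^k\|+\alpha_k,\quad
\sum_k\alpha_k^2<\infty,\quad\sum_k\|e^k\|<\infty.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} The point $x^k$ and all trial points lie in $C$, so any trial step not exceeding $\mu/L$ passes (\ref{test}). The search therefore ends with $\gamma_k\ge\underline\gamma:=\min\{\sigma,\rho\mu/L\}$. Take $d^k=\gamma_k(F(y^k)-F(x^k))+e_1^k$, $\alpha_k=\|e_1^k\|$ and $e^k=e_2^k$. $\Box$

\begin{theorem}\label{main}
Let Conditions \ref{c1}--\ref{c3} hold. Every sequence $\{x^k\}$ satisfying (\ref{A}) and (\ref{B}) converges weakly to a solution of (\ref{vi}). In particular, this is true for Algorithm \ref{alg} under (\ref{err}).
\end{theorem}

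\noindent\textit{Proof.} By (\ref{B}) and the convexity of the square, $\|d^k\|^2\le\mu\|x^k-y^k\|^2+\alpha_k^2/(1-\mu)$. Thus Lemma \ref{two} with $g=\gamma_kF(y^k)$ and Condition \ref{c2} give, for all $z\in C$,
\begin{multline}\label{step}
\|x^{k+1}-z\|^2+(1-\mu)\|x^k-y^k\|^2+2\gamma_k\langle F(z),y^k-z\rangle\\
\le\|x^k-z\|^2+\frac{\alpha_k^2}{1-\mu}+2\|e^k\|\|x^{k+1}-z\|.
\end{multline}

\emph{The distance to each solution converges.} Let $z\in SOL(C,F)$, so that the inner product in (\ref{step}) is nonnegative, and put
\[
r_k=\Big(\|x^k-z\|^2+\frac1{1-\mu}\sum_{j\ge k}\alpha_j^2\Big)^{1/2}.
\]
Then (\ref{step}) yields
\begin{equation}\label{rec}
r_{k+1}^2+(1-\mu)\|x^k-y^k\|^2\le r_k^2+2\|e^k\|\,r_{k+1}.
\end{equation}
In particular $(r_{k+1}-\|e^k\|)^2\le r_k^2+\|e^k\|^2$, whence $r_{k+1}\le r_k+2\|e^k\|$. So $r_k+2\sum_{j\ge k}\|e^j\|$ is nonincreasing, and both $r_k$ and $\|x^k-z\|$ converge. Letting $k\to\infty$ in (\ref{rec}) gives $x^k-y^k\to0$. Hence $\{x^k\}$ and $\{y^k\}$ are bounded and have the same weak cluster points, which lie in $C$.

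\emph{Every weak cluster point $p$ is a solution.} Let $z\in C$. By Condition \ref{c2}, and by (\ref{proj}) applied to the first projection in (\ref{A}),
\[
\langle F(z),y^k-z\rangle\le\langle F(y^k),y^k-z\rangle\le\frac1{\gamma_k}\langle x^k-y^k+d^k,y^k-z\rangle.
\]
The right side tends to $0$ by (\ref{B}), so $\langle F(z),p-z\rangle\le0$. Choosing $z=p+s(u-p)$ with $u\in C$ and $0<s\le1$ gives $\langle F(p+s(u-p)),u-p\rangle\ge0$. As $s\to0$ we obtain $\langle F(p),u-p\rangle\ge0$.

\emph{There is only one weak cluster point.} If $p$ and $q$ are weak cluster points, both are solutions, so
\[
2\langle x^k,p-q\rangle=\|x^k-q\|^2-\|x^k-p\|^2+\|p\|^2-\|q\|^2
\]
converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, and so $p=q$. The bounded sequence $\{x^k\}$ therefore converges weakly to this solution. $\Box$

\subsection{Convergence rate}

Nemirovski \cite{Nem} obtained the rate $O(1/t)$ for averages of the unperturbed iterates, and Dong et al.\ \cite{DGJT} treated the perturbed ones. It follows at once from (\ref{step}).

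\begin{theorem}\label{rate}
In the setting of Theorem \ref{main}, put $\Upsilon_t=\sum_{k=0}^t\gamma_k$ and $y_t=\Upsilon_t^{-1}\sum_{k=0}^t\gamma_ky^k\in C$. Then $\Upsilon_t\ge(t+1)\underline\gamma$ and
\begin{equation}\label{gap}
\langle F(z),y_t-z\rangle\le\frac{\|x^0-z\|^2+N(z)}{2\Upsilon_t}\quad\text{for all }z\in C,
\end{equation}
where
\[
N(z)=\frac1{1-\mu}\sum_k\alpha_k^2+2\Big(\sup_k\|x^{k+1}-z\|\Big)\sum_k\|e^k\|<\infty.
\]
\end{theorem}

\noindent\textit{Proof.} Sum (\ref{step}) over $k=0,\dots,t$ and divide by $2\Upsilon_t$. The supremum is finite because $\{x^k\}$ is bounded. $\Box$

\begin{remark}\rm
In \cite[Theorem 3.8]{DGJT}, (\ref{gap}) is stated with $N(z)$ replaced by
\[
M(z)=\Big(\sup_k\max\{\|x^{k+1}-y^k\|,\|x^{k+1}-z\|\}\Big)\sum_k(\|e_1^k\|+\|e_2^k\|).
\]
The bound holds with $2M(z)$. To see this, insert
\[
2\langle d^k,y^k-x^{k+1}\rangle\le\|x^k-y^k\|^2+\|x^{k+1}-y^k\|^2+2\alpha_k\|x^{k+1}-y^k\|
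\]
in (\ref{sum}), use Condition \ref{c2} and sum. The factor $2$ is lost between (3.39) and (3.40) of \cite{DGJT}, and the bound with $M(z)$ can fail. Take $C=[0,\infty)\subset\mathbb R$, $F\equiv1$, $\sigma=1$, $x^0=5$, $e_1^k=0$, and $e_2^k=0.9$ if $x^k>4$, $e_2^k=0$ otherwise. For $z=0$ and $t=9$ the left side is $3.55$ and the right side is $(25+44.1)/20=3.455$. The order $O(1/t)$ is not affected.
\end{remark}

\section{Resilience of the extragradient method to bounded perturbations}\label{s4}

An algorithm is \emph{bounded perturbation resilient} if it still converges to a solution when each step starts from $w^k=x^k+\lambda_kv^k$ instead of $x^k$, where
\begin{equation}\label{bp}
\lambda_k\ge0,\qquad\sum_k\lambda_k<\infty,\qquad\sup_k\|v^k\|<\infty,
\end{equation}
and $w^k$ belongs to the domain of the algorithm. The superiorization methodology rests on this property \cite{CDH}. For (\ref{eg}), the domain used in \cite[Section 4.1]{DGJT} is $C$, and the perturbed step is
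\begin{equation}\label{inner}
y^k=P_C(w^k-\gamma_kF(w^k)),\qquad x^{k+1}=P_C(w^k-\gamma_kF(y^k)),
\end{equation}
where $\gamma_k$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ such that
\begin{equation}\label{test2}
\gamma_k\|F(w^k)-F(y^k)\|\le\mu\big(\|x^k-y^k\|+\lambda_k\|v^k\|\big).
\end{equation}

\begin{theorem}\label{bpr}
Let Conditions \ref{c1}--\ref{c3} and (\ref{bp}) hold. Suppose that $w^k\in C$ for all $k$, or that $F$ is $L$-Lipschitz on $\mathcal H$. Then the sequence $\{x^k\}$ given by (\ref{inner}) and (\ref{test2}) converges weakly to a solution of (\ref{vi}), and (\ref{gap}) holds with $\alpha_k=(1+\mu)\lambda_k\|v^k\|$ and $e^k=\lambda_kv^k$.
\end{theorem}

\noindent\textit{Proof.} Since $\|w^k-y^k\|\le\|x^k-y^k\|+\lambda_k\|v^k\|$, any trial step not exceeding $\mu/L$ passes (\ref{test2}). Hence $\gamma_k\ge\min\{\sigma,\rho\mu/L\}$. Now (\ref{A}) and (\ref{B}) hold with the stated $\alpha_k$, $e^k$ and with $d^k=\gamma_k(F(y^k)-F(w^k))+\lambda_kv^k$. Apply Theorems \ref{main} and \ref{rate}. $\Box$

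\begin{remark}\rm
Our constant in the rate replaces the one printed in \cite[Theorem 4.4]{DGJT}, which can also be too small. Take $C=[0,\infty)$, $F\equiv1/4$, $\sigma=1$, $x^0=\lambda_0v^0=\lambda_1v^1=1/4$ and no later perturbations. At $z=0$ and $t=1$ the printed bound reads $1/16\le5/128$.
\end{remark}

\begin{remark}\rm
Inertial methods arise, as in \cite[Section 4.2]{DGJT}, from the directions $v^k=(x^k-x^{k-1})/\max\{1,\|x^k-x^{k-1}\|\}$, which have norm at most one. Summable multiples of them may serve as $e_1^k$ and $e_2^k$ in Theorem \ref{main}, or as $\lambda_kv^k$ under either hypothesis of Theorem \ref{bpr}.
\end{remark}

\section{The subgradient extragradient method}\label{s5}

For outer perturbations, this method is Algorithm \ref{alg} with $x^0\in\mathcal H$ arbitrary and with the projection in Step 2 taken onto
\[
T_k=\{u\in\mathcal H\mid\langle b^k-y^k,u-y^k\rangle\le0\},\qquad b^k=x^k-\gamma_kF(x^k)+e_1^k.
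\]
For bounded perturbations, it is (\ref{inner})--(\ref{test2}) with the second projection taken onto $T_k$, where now $b^k=w^k-\gamma_kF(w^k)$. The iterates may leave $C$, so $F$ is assumed Lipschitz on the whole space, as in \cite{DGJT}. Monotonicity is needed only on $C$.

\begin{theorem}
Let Conditions \ref{c1} and \ref{c2} hold, and let $F$ be $L$-Lipschitz on $\mathcal H$. Then the subgradient extragradient method, with outer perturbations satisfying (\ref{err}) or bounded perturbations satisfying (\ref{bp}), converges weakly to a solution of (\ref{vi}) and satisfies (\ref{gap}).
\end{theorem}

\noindent\textit{Proof.} Define $d^k$, $e^k$ and $\alpha_k$ as in the proof of Lemma \ref{form} or of Theorem \ref{bpr}, respectively. Trial steps not exceeding $\mu/L$ are again accepted, so (\ref{B}) holds. In both cases $b^k=x^k-\gamma_kF(y^k)+d^k$. Thus (\ref{A}) holds with its second projection taken onto the set $T$ of Lemma \ref{two}. The proofs of Theorems \ref{main} and \ref{rate} use that projection only through Lemma \ref{two}, which allows $D=T$. $\Box$

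\section*{Conclusions}

The four perturbed schemes have the common form (\ref{A})--(\ref{B}), up to the choice of the second set, and the single estimate (\ref{step}) gives their weak convergence and their rate. The estimate also shows that the two errors play different roles: the first enters quadratically, and only the second has to be summable.

\end{document}
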